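# Analytic solvability of the exact Daum–Huang flow equation for nonlinear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle flow filters carry out Bayes' rule by moving particles. For a Gaussian prior and a linear Gaussian measurement, the motion is known analytically. This paper examines how far such solutions extend. A closed form is a formula definable in $\mathbb R_{\mathrm{an},\exp}$, with finitely many coefficients that may depend on the data arbitrarily. For Gaussian priors, Gaussian noise and an analytic closed-form measurement function, a closed-form update that is exact for all data exists if and only if the measurement is affine. This holds for deterministic update maps. It also holds for log-homotopy flows with any state-dependent diffusion, provided the probability current is locally Lipschitz and decays at infinity. In the non-affine case, for almost all data, every closed form has a finite order of accuracy in the prior variance. For non-affine polynomial measurements, exactness for all Gaussian priors is also impossible with Pfaffian special functions such as erf and the Bessel functions. Finally, for quadratic measurements with Gaussian prior and noise, an exact flow is constructed from integrals whose dimension does not depend on the state dimension.

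*Keywords:* Particle flow, Nonlinear filtering, Log-homotopy, Closed-form solution, O-minimality

## 1. Introduction

The Bayesian update of a nonlinear filter can rarely be computed exactly. Kalman-type filters replace the posterior by a Gaussian. Particle filters avoid this assumption, but their weights degenerate when measurements are informative. Daum and Huang [1] proposed to move the particles instead, along a homotopy from the prior to the posterior. The drift and diffusion of this motion are constrained by a single scalar equation, so there is great freedom in choosing them.

The linear Gaussian case is well understood. The exact flow was introduced in [2], and Törő and Bécsi [3] integrated it analytically for a scalar measurement. Bunch and Godsill [4] solved a related family of Gaussian flows. Dai and Daum [5] described the linear flows with state-independent diffusion.

For nonlinear measurements, the available formulas are approximations. They include repeated and localized linearization [3], the flow based on Gromov's method [6], and Taylor expansions [7]. Biases of particle flows are studied in [8]. Exact flows exist in general, but the construction in [9] requires integrals over the whole state space. Törő and Bécsi close their paper by observing that the diffusion, including its dependence on the state, can be designed at will. This raises the question whether some design gives an exact analytic update for a nonlinear measurement. Limits on the exactness of affine updates are known [10], but they say nothing about more elaborate formulas.

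This paper answers the question for Gaussian priors.

* **Theorem 1.** Suppose the negative log-likelihood is closed-form, bounded below, and analytic but not quadratic on some open region. Then for almost all data with prior mean in that region, every closed-form update has a finite order of accuracy, however its coefficients are tuned.
* **Theorem 2.** For a non-affine polynomial measurement with Gaussian noise, no formula built from Pfaffian special functions is exact for all Gaussian priors.
* **Theorem 3.** For quadratic measurements with Gaussian noise, including both test models of [3], there is an exact drift $A(h(x),\lambda)x+b(h(x),\lambda)$. Its coefficients are explicit integrals in $n_z+1$ variables, where $n_z$ is the measurement dimension.

The first two theorems cover deterministic update maps, and log-homotopy flows whose current is locally Lipschitz and decays at infinity.

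The difficulty is that the flow equation is underdetermined and the coefficients are unrestricted. They may even include the normalizing factor. The main observation is that a formula can be *tested* by pointwise conditions. Eliminating the coefficients from the test gives a formula for the normalizing factor, or for its logarithmic derivative. This is then ruled out by a criterion of van den Dries, Macintyre and Marker [11], which Kaiser and Ruppert [12] applied to a Gaussian integral, or by differential Galois theory. Closest to the latter step is the result of Freitag, Jimenez and Nagloo [13] that equations with Galois group $\mathrm{SL}_r$, $r>2$, have no nontrivial solutions given by Pfaffian chains. Here implicit definitions and quantifiers must also be allowed.

Section 2 fixes the flow equations and the meaning of closed form. Section 3 constructs the test, and Section 4 proves the nonexistence theorems. Section 5 derives the quadratic flow. Section 6 applies the results, and Section 7 concludes.

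## 2. The particle flow equations

Let $x\in\mathbb R^n$ have prior density $p_0=\mathcal N(m,P)$ with $P>0$. Let $\ell:\mathbb R^n\to[0,\infty)$ be the negative log-likelihood, up to a constant. For a measurement $z=h(x)+v$ with $v\sim\mathcal N(0,R)$,
$$\ell(x)=\tfrac12\,(z-h(x))^\top R^{-1}(z-h(x)).\tag{1}$$
For $0<\lambda\le1$ the log-homotopy is
$$u=p_0e^{-\lambda\ell},\qquad Z=\int u\,dx,\qquad p_\lambda=u/Z,\qquad c=\int\ell\,p_\lambda\,dx=-\partial_\lambda\log Z .$$
Note that $0<Z\le1$ and $\partial_\lambda p_\lambda=-(\ell-c)p_\lambda$.

The particles obey $dx=f\,d\lambda+D^{1/2}dw_\lambda$, where $f$ and $D$ may depend on $x$. The Fokker–Planck equation for $p_\lambda$ reads
$$\operatorname{div}j=(\ell-c)\,u,\qquad j=uf-\tfrac12\operatorname{div}(uD).\tag{2}$$
A flow is called *admissible* if its current $j$ is locally Lipschitz and $|x|^{n-1}|j(x)|\to0$ as $|x|\to\infty$. The decay prevents probability from entering or leaving at infinity. It holds, for example, if $f$, $D$, $\operatorname{div}D$ and $\nabla\ell$ grow at most exponentially.

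An analytic solution may mean a formula for $(f,D)$, or a formula for the map $T$ that takes a prior particle to its position at $\lambda$. Both are considered. Errors are measured in whitened coordinates, where the prior is the standard Gaussian $\gamma$. The *error* of an admissible flow at $\lambda$ is its weighted Fokker–Planck residual
$$\varepsilon=Z^{-1}\operatorname*{ess\,sup}_x\,(1+|x|)^{n+1}\,|\operatorname{div}j-(\ell-c)u| .$$
Inadmissible flows are assigned infinite error. The *error* of a map is the total variation distance $\varepsilon$ between $p_\lambda$ and the law of $T(x)$ with $x\sim\gamma$. The map need not be continuous or injective. *Exact* means $\varepsilon=0$.

### 2.1. Flows in closed form

Fix a collection of basic functions. A set is *definable* if a finite formula describes it using these functions, real constants, arithmetic, inequalities, logical connectives and quantifiers over real variables. A function is definable if its graph is. Definability is preserved by case distinctions, derivatives, limits, matrix square roots, implicit equations and finite-dimensional optimization [14]. Two classes are used.

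* **Closed form** means definable in $\mathbb R_{\mathrm{an},\exp}$ [15]. The basic functions are $\exp$ and the restrictions of real analytic functions to compact boxes. This class contains powers, $\log$ and $\arctan$, and it contains sine and cosine on bounded intervals.
* **Pfaffian** means definable in the Pfaffian closure of the real field [16]. This class contains the same elementary functions. It also contains every solution on an interval of $y'=G(s,y)$, where $G$ is $C^1$ and Pfaffian. Hence it contains erf. Through Riccati equations, it contains Bessel, Airy and Gauss hypergeometric functions with fixed parameters, on intervals where they have finitely many zeros.

An *ansatz* is a family of flows $(f_\theta,D_\theta)$ or of maps $T_\theta$ that is jointly definable in $x$ and a finite-dimensional coefficient vector $\theta$. The choice of $\theta$ may depend on $m,P,z,\lambda$ in any way. Since the data can be appended to $\theta$, whitening an ansatz gives another ansatz.

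Both classes are o-minimal, which has the following consequences [14].

* **(O1)** In a definable family of sets, the number of connected components is bounded. Definable subsets of $\mathbb R$ are finite unions of points and intervals.
* **(O2)** A point can be chosen definably from each member of a definable family of nonempty sets.
* **(O3)** A definable set is Lebesgue null exactly when its interior is empty. A definable map $\mathbb R^n\to\mathbb R^n$ is $C^1$ outside a closed definable null set, and it takes definable null sets to null sets.

## 3. General properties of closed-form flows

Integrals of definable functions need not be definable. It will be shown that an accurate ansatz nevertheless gives a definable approximation of $c$ or $Z$.

Consider a definable family of whitened problems $u_t=\gamma e^{-\lambda_t\ell_t}$, indexed by a parameter vector $t$. Put $F(t)=c$ when the ansatz consists of flows, and $F(t)=Z$ when it consists of maps.

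**Proposition 1.** *In either class, every ansatz admits a constant $C\ge1$ and a definable set $\mathcal S$ of triples $(t,\zeta,\delta)$, with $0<\delta<1$, such that:*

1. *If $(t,\zeta,\delta)\in\mathcal S$, then $|\zeta-F(t)|\le C\delta^{1/4}/Z(t)$.*
2. *If some member of the ansatz has error below $\delta^{n+2}/C$ for problem $t$, then $(t,F(t),\delta)\in\mathcal S$.*

### 3.1. The test for a flow

Let $(t,\zeta,\delta)\in\mathcal S$ if some $\theta$ gives an admissible current satisfying
$$|\operatorname{div}j_\theta-(\ell_t-\zeta)u_t|\le\delta\,(1+|x|)^{-n-1}\tag{3}$$
on a dense set. Admissibility and density can be expressed with quantifiers, so $\mathcal S$ is definable.

By (O3), inequality (3) holds almost everywhere. Integrate it over a ball and let the radius tend to infinity. The boundary term vanishes by admissibility, which leaves $Z|c-\zeta|\le C\delta$. This gives property 1. A flow with error below $\delta$ satisfies (3) with $\zeta=c$, which gives property 2.

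### 3.2. The test for a map

Total variation is an integral, so a definable substitute for small measure is needed, in the spirit of [17]. Call $X\subset\mathbb R^n$ *$\delta$-thin* if it contains no cube $x+[-\delta,\delta]^n$ with $e^{-|x|^2}\ge\delta$. Uniformly over any definable family of sets,
$$X\text{ is }\delta\text{-thin}\ \Rightarrow\ \gamma(X)\le C_1\delta^{1/4},\qquad
X\text{ is not }\delta\text{-thin}\ \Rightarrow\ \gamma(X)\ge\delta^{n+1}/C_1.\tag{4}$$

The second implication holds because the Gaussian density on such a cube is at least $(2\pi)^{-n/2}e^{-n}\delta$.

For the first, put $X_0=X$ and $X_i=\{x:\ x+[-\delta,\delta]e_i\subset X_{i-1}\}$. By (O1), every line parallel to $e_i$ meets $X_{i-1}$ in at most $k_0$ points and intervals, with $k_0$ uniform. Such a line meets $X_{i-1}\setminus X_i$ in length at most $2k_0\delta$. Fubini's theorem gives $\gamma(X_{i-1}\setminus X_i)\le k_0\delta$. If $X$ is thin, then $X_n\subset\{e^{|x|^2}>1/\delta\}$. Markov's inequality for $e^{|x|^2/4}$ bounds the measure of this set by $2^{n/2}\delta^{1/4}$. Adding the bounds proves (4).

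Now let $T=T_\theta$, and let $U$ be the open set where $T$ is $C^1$ with nonsingular Jacobian. The fibers of $T|_U$ are discrete, so their sizes are uniformly bounded by (O1). Therefore
$$q(y)=\sum_{x\in U,\ T(x)=y}\frac{\gamma(x)}{|\det\nabla T(x)|}$$
is definable in $(y,\theta)$. By (O3) and Sard's theorem, $T(U^c)$ is null. The law of $T(x)$ thus consists of the density $q$ and a singular part of mass $\gamma(U^c)$, so
$$2\varepsilon=\gamma(U^c)+\int|q-u_t/Z|\,dy.\tag{5}$$
Define
$$B=\{y:\ |\zeta q(y)-u_t(y)|>\delta\gamma(y)\},\qquad B'=U^c\cup T^{-1}(B).$$
Let $(t,\zeta,\delta)\in\mathcal S$ if $0<\zeta\le1$ and, for some $\theta$, both $B$ and $B'$ are $\delta$-thin. This condition is definable.

For property 1, observe that $\int_{B^c}q=1-\gamma(B')$ and $0\le Z-\int_{B^c}u_t\le\gamma(B)$. Integrating $|\zeta q-u_t|\le\delta\gamma$ over $B^c$ gives
$$|\zeta-Z|\le\delta+\gamma(B)+\gamma(B')\le C\delta^{1/4}.$$

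For property 2, take $\zeta=Z$. Equation (5) gives $\gamma(B)\le2Z\varepsilon/\delta$ and
$$\gamma(B')=\gamma(U^c)+\int_Bq\le2\varepsilon+\gamma(B)/Z\le4\varepsilon/\delta .$$
By (4), both sets are thin when $\varepsilon<\delta^{n+2}/(4C_1)$. This proves Proposition 1. ∎

## 4. Nonexistence for the nonlinear measurement case

**Theorem 1.** *Let $\ell\ge0$ be closed-form. Consider either of the following families of problems, with $t\downarrow0$.*

*(a) On a connected open set $O$, $\ell$ is analytic and is not a polynomial of degree at most two. The prior is $\mathcal N(m,tP)$. The triple $(m,P,\lambda)\in O\times\{P>0\}\times(0,1]$ is fixed outside a null set that depends only on $\ell$ and $O$.*

*(b) $\ell$ is a polynomial of degree greater than two, the prior is any fixed Gaussian, and $\lambda=t$.*

*For every closed-form ansatz of flows or maps, there are $N$ and $t_0>0$ such that every member of the ansatz has error at least $t^N$ whenever $0<t<t_0$.*

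**Theorem 2.** *Let $\ell\ge0$ be a polynomial of degree greater than two, and fix $\lambda\in(0,1]$. For every Pfaffian ansatz of flows or maps, there is a Gaussian prior for which the errors of all members are bounded away from zero.*

Theorem 1 is proved in Sections 4.1 and 4.2, and Theorem 2 in Section 4.3.

### 4.1. Divergence of the normalizing factor

The following lemma builds on two classical phenomena: Kovalevskaya's divergent series for the heat equation, and the divergence of perturbation series noted by Dyson [18].

**Lemma 1.** *In both cases of Theorem 1, $Z(t)$ has a positive limit, and $Z(t)$ and $c(t)$ have asymptotic power series with radius of convergence zero.*

*Proof of case (a).* Put $L(x)=\ell(m+x)-\ell(m)$. The functions $e^{-\lambda\ell}$ and $\ell e^{-\lambda\ell}$ are bounded, and they are smooth near $m$. Taylor's formula gives
$$Z\sim e^{-\lambda\ell(m)}\sum_{k\ge0}z_kt^k,\qquad z_k(\lambda,P)=\frac{(\nabla^\top P\nabla)^ke^{-\lambda L}}{2^kk!}\bigg|_{x=0},$$
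$$c\sim\sum_{k\ge0}c_kt^k=\ell(m)-\partial_\lambda\log\sum_{k\ge0}z_kt^k .$$
Both $z_k$ and $c_k$ are polynomials in $(\lambda,P)$ of degree at most $3k$. They are therefore defined for all real $\lambda$ and all symmetric $P$.

Fix $m$, and suppose that one of the two series has positive radius of convergence on a set of $(\lambda,P)$ of positive measure. On some bounded subset $E$ of positive measure, its $k$th coefficient is then at most $C^k$ in absolute value for all $k\ge1$.

The Brudnyi–Ganzburg inequality [19] states that for a box $Q\supset E$ in $\mathbb R^d$ and a polynomial $\pi$,
$$\sup_Q|\pi|\le\big(4d\,|Q|/|E|\big)^{\deg\pi}\sup_E|\pi| .$$
So the geometric bound holds on every box, with a constant depending on the box. If the series in question is that of $c$, use the identity
$$\log\sum_kz_kt^k=-\sum_{k\ge1}t^k\int_0^\lambda c_k\,d\lambda' .$$
In either case, $\sum z_k(\lambda,vv^\top)t^k$ has positive radius of convergence for every real $\lambda$ and every vector $v$.

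Write $L(sv)=\alpha(s)+\beta(s)$ with $\alpha$ even and $\beta$ odd. The even part of $e^{-\lambda L(sv)}$ is
$$\Psi_\lambda(s)=e^{-\lambda\alpha}\cosh\lambda\beta=\sum_k\frac{z_k(\lambda,vv^\top)}{(2k-1)!!}\,s^{2k}.$$
Since $(2k-1)!!\ge k!$, each $\Psi_\lambda$ is entire of order at most two. So is
$$2\Psi_\lambda^2-\Psi_{2\lambda}=e^{-2\lambda\alpha}.$$
The functions obtained for $\lambda=1$ and $\lambda=-1$ have product one, so they have no zeros. By Hadamard's theorem, $\alpha$ is a polynomial of degree at most two. As $v$ is arbitrary, $\nabla^4\ell(m)=0$.

If $\nabla^4\ell$ is not identically zero on $O$, this confines $m$ to a null set. Otherwise $\ell$ is a cubic polynomial on $O$, and $\beta$ has degree three for some $v$. Then $\cosh\beta$ has order three, while $\cosh\beta=\Psi_1e^{\alpha}$ has order at most two, which is impossible. Fubini's theorem completes case (a).

*Proof of case (b).* Here $Z\sim\sum_k(-t)^k\,\mathbb E[\ell^k]/k!$. There is $\kappa>0$ such that $\ell(x)\ge\kappa|x|^4$ far out in some open cone. For large $k$, this cone contains a unit ball at distance about $\sqrt k$, whose prior probability is at least $e^{-Ck}$. Hence $\mathbb E[\ell^k]/k!\ge(\kappa'k)^k$ for some $\kappa'>0$, and the series diverges. The series of $c$ is minus its formal logarithmic derivative, so it diverges too. ∎

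### 4.2. The order of accuracy

The following result is used [11, Corollary 5.5]: *if a function definable in $\mathbb R_{\mathrm{an},\exp}$ has an asymptotic power series as $t\downarrow0$, then that series has positive radius of convergence.*

Take $\mathcal S$ from Proposition 1. We claim that for some $N_1$, every triple in $\mathcal S$ with small $t$ satisfies $\delta\ge t^{N_1}$.

Suppose not. Then for each $N$, the set of $t$ admitting a triple with $\delta<t^N$ accumulates at zero. By (O1) it contains an interval $(0,t_N)$. By (O2), choose definably a triple $(t,\zeta(t),\delta(t))\in\mathcal S$ whose last entry is within $e^{-1/t}$ of its infimum for that $t$. Then $\delta(t)=O(t^N)$ for every $N$.

By property 1, the closed-form function $\zeta$ has the same asymptotic series as $F$. This contradicts Lemma 1 and the quoted result, so the claim holds.

Property 2 with $\delta=t^{N_1}/2$ now shows that every error is at least $(t^{N_1}/2)^{n+2}/C$. This proves Theorem 1. ∎

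**Corollary.** *Let $h$ be closed-form and analytic on $\mathbb R^n$, with Gaussian noise of covariance $R$. There is a closed-form ansatz containing an exact flow for every Gaussian prior, every $z$ and every $\lambda\in(0,1]$ if and only if $h$ is affine. The same holds for maps.*

*Proof.* For affine $h$, the drift of [2] and the affine maps suffice. Conversely, Theorem 1(a) forces (1) to have degree at most two for every $z$. Taking differences in $z$ shows that $h$ is a polynomial. Since $\deg\ell=2\deg h$ for nonconstant $h$, it is affine. ∎

The exponent $N$ must depend on the ansatz. In case (a), replace $(\ell_t-c)e^{-\lambda\ell_t}$ by its Taylor polynomial of degree less than $k$, and subtract the Gaussian mean of that polynomial. The total change is $O(t^{k/2}(1+|x|^k))$. By Hermite expansion, the resulting polynomial equals $\gamma^{-1}\operatorname{div}(\gamma v)$ for a polynomial field $v$ of bounded degree. The drift $e^{\lambda\ell_t}v$ then has error $O(t^{k/2})$. So in case (a), closed-form flows reach every finite order, although no single ansatz reaches all orders.

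### 4.3. Special functions

Suppose that a Pfaffian ansatz has infimal error zero for every Gaussian prior. Apply Proposition 1 with $t=(m,P)$. The graph of $F$ is
$$\{(t,\zeta):\ (t,\zeta,\delta)\in\mathcal S\text{ for all }0<\delta<1\},$$
so $F(m,P)$ is Pfaffian. The next three steps derive a contradiction.

#### 4.3.1. Reduction to a linear differential equation

The degree $d$ of $\ell$ is even and at least four. Choose a vector $v$ and a shift $\tau_0$ such that $\ell_1(\tau)=\ell((\tau_0+\tau)v)$ has degree $d$ and no term of degree $d-1$.

Take $m=(\tau_0+s)v$ and let $P=vv^\top+\epsilon I$ tend to $vv^\top$. The limit of $F$ exists by dominated convergence and is a Pfaffian function of $s$. Put
$$V(\tau)=\lambda\ell_1(\tau)+\tau^2/2,\qquad Y(s)=\int e^{s\tau-V(\tau)}\,d\tau .$$
The limits of $Z$ and $c$ are $(2\pi)^{-1/2}e^{-s^2/2}Y$ and $\ell_1(\partial_s)Y/Y$.

Integration by parts gives
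$$V'(\partial_s)Y=sY.\tag{6}$$
This equation has odd order $r=d-1\ge3$ and no derivative of order $r-1$. By Katz's theorem on Airy operators [20, §4.2], an equation $\pi(\partial_s)Y=sY$ with these two properties has differential Galois group $\mathrm{SL}_r(\mathbb C)$ over $\mathbb C(s)$.

Write (6) as $\Phi'=H(s)\Phi$, with $H$ the traceless companion matrix. Choose $\Phi$ with determinant one and first column $(Y,\dots,Y^{(r-1)})^\top$. The field $\mathbb L=\mathbb C(s,\Phi)$ has transcendence degree $\dim\mathrm{SL}_r=r^2-1$ over $\mathbb C(s)$. In particular, the entries of the first column are algebraically independent over $\mathbb C(s)$.

The polynomial $\rho=V-\tau V'/d-\tau^2/2$ has degree at most $r-1$. Using $\int\tau(V'-s)e^{s\tau-V}d\tau=Y$, we obtain
$$\lambda c=\frac{\rho(\partial_s)Y}{Y}+\frac1d+\frac sd\,\frac{Y'}{Y}.$$
The total coefficient of $Y'/Y$ is $s/d$ plus a constant, so it is nonzero. Hence $c$ is transcendental over $\mathbb C(s)$.

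Thus either $y=Y$ or $y=c$ is a Pfaffian element of $\mathbb L$ that is transcendental over $\mathbb C(s)$.

#### 4.3.2. A chain of differential forms

Let $\mathcal M$ be the field of meromorphic germs at a real point $s_0$, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. Let $\iota$ be contraction with $d/ds$, so that $\iota(da)=a'$. All spans below are over $\mathcal M$.

**Lemma 2.** *Let $y$ be Pfaffian on an interval. For some $s_0$ there are $\omega_1,\dots,\omega_k\in\Omega$, with spans $\Omega_i=\langle\omega_1,\dots,\omega_i\rangle$, such that*
$$\iota\omega_i=0,\qquad d\omega_i\in\Omega_i\wedge\Omega,\qquad dy-y'ds\in\Omega_k .$$

*Proof.* By Lion and Speissegger [21, Main Theorem and Corollary 1], every Pfaffian set is a finite union of coordinate projections of sets $X\cap V_k$ of the following kind. The set $X$ is semialgebraic. The manifolds $V_0\supset V_1\supset\dots\supset V_k$ are embedded, and $V_0$ is semialgebraic and $C^2$. Each $V_i$ has codimension $i$ in $V_0$ and is an integral manifold of the $i$th member of a nested sequence of semialgebraic $C^1$ distributions.

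Locally, write the $i$th distribution as the common kernel of semialgebraic $C^1$ forms $\omega_1,\dots,\omega_i$. The form $\omega_i$ pulls back to zero on $V_i$. Therefore, at points of $V_i$,
$$d\omega_i\equiv0\pmod{\omega_1,\dots,\omega_i}.\tag{7}$$

Apply this description to the graph of $y$. By (O2) and the piecewise analyticity of Pfaffian functions [22], one of the sets $X\cap V_k$ contains a definable analytic arc $\chi(s)=(s,y(s),\dots)$.

Let $W$ be a semialgebraic set of least dimension that contains a subarc of $\chi$. After shrinking, $W$ is an analytic manifold inside $X\cap V_0$. We may also assume that on $W$ the forms are analytic and every subfamily of $ds,\omega_1,\dots,\omega_k$ has constant rank.

Minimality gives the following principle: *a semialgebraic condition that holds along the arc holds on a neighborhood in $W$ of some subarc.* Indeed, the boundary in $W$ of the set it defines has smaller dimension, so that boundary contains no subarc. In particular, we may assume that (7) holds throughout $W$.

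By Frobenius' theorem, the common kernel of all the forms on $W$ has a local leaf $\Lambda$ through each point of the arc. We show by induction that a small such leaf lies in $V_k$. Suppose that $\Lambda\subset V_{i-1}$, and let $\psi=0$ be a local $C^2$ defining equation for $V_i$ in $V_{i-1}$. On $V_i$ the forms $d\psi$ and $\omega_i$ are proportional. Hence $|\dot\psi|\le C|\psi|$ along paths in $\Lambda$, and Gronwall's inequality gives $\Lambda\subset V_i$.

So $\Lambda\subset X\cap V_k$, and $\Lambda$ projects into the graph of $y$. Along the arc, the differential $dy$ of the second coordinate therefore lies in the span of $ds,\omega_1,\dots,\omega_k$. By the principle, this also holds on $W$ near a subarc. Choose $s_0$ there.

The principle also shows that restriction to $\chi$ embeds the analytic semialgebraic germs on $W$ into $\mathcal M$. These germs are algebraic over local coordinates, so their ordinary differentials agree with their Kähler differentials. By constancy of the ranks, the relations above have analytic semialgebraic coefficients, and so they transfer to $\Omega$.

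Since $\chi$ lies in $V_k$, we have $\iota\omega_i=0$. Finally, applying $\iota$ to a relation $dy-a\,ds\in\Omega_k$ gives $a=y'$. ∎

#### 4.3.3. The contradiction

This step follows Ax's method of differentials [23] and its formulation with connection forms [24]. Consider the traceless matrix of forms
$$\mu=\Phi^{-1}(d\Phi-H\Phi\,ds).$$
Direct calculation gives $\iota\mu=0$ and $d\mu=-\mu\wedge\mu$.

The $r^2-1$ coordinates $\mu_a$ of $\mu$, together with $ds$, span the differentials of $\mathbb L$. Since $\mathbb L$ has transcendence degree $r^2$ over $\mathbb C$, they are linearly independent. Let $\mathcal G$ be the span of the $\mu_a$. The form $dy-y'ds$ lies in $\mathcal G$ because $\iota$ annihilates it. It is nonzero because $y$ is transcendental over $\mathbb C(s)$.

By Lemma 2 there is a least $i$ with $\Omega_i\cap\mathcal G\ne0$. This intersection is a line. Let $\eta=\sum_ag_a\mu_a$ span it, with one coefficient equal to 1.

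Since $d\eta\in\Omega_i\wedge\Omega$ and $\iota$ vanishes on $\Omega_i$, the form $\iota\,d\eta=\sum_ag_a'\mu_a$ lies in the same line. Its normalized coefficient is zero, so the form vanishes. All $g_a$ are therefore constant, and $\eta=\operatorname{tr}(M\mu)$ for a nonzero constant traceless matrix $M$.

Now $d\eta=-\operatorname{tr}(M\,\mu\wedge\mu)$ belongs to $\bigwedge^2\mathcal G$ and vanishes modulo $\Omega_i$. The map $\mathcal G/\langle\eta\rangle\to\Omega/\Omega_i$ is injective, so $d\eta\in\eta\wedge\mathcal G$. The alternating form $\operatorname{tr}(M[\,\cdot\,,\cdot\,])$ on $\mathfrak{sl}_r$ thus has rank at most two.

On the other hand, its kernel is the centralizer of $M$. The centralizer of a nonscalar matrix has codimension at least $2r-2\ge4$. This contradiction proves Theorem 2. ∎

## 5. Solution for the quadratic measurement case

Theorems 1 and 2 do not exclude definite integrals that depend on parameters. For quadratic measurements, integrals of low dimension suffice.

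Work in whitened coordinates and absorb constant terms into $z$. The measurement function is then
$$h_k(x)=\tfrac12x^\top S_kx+a_k^\top x,\qquad k=1,\dots,n_z,$$
with arbitrary real symmetric $S_k$. For $\omega\in\mathbb R^{n_z}$, define
$$S_\omega=\sum_k\omega_kS_k,\qquad a_\omega=\sum_k\omega_ka_k,\qquad K_\omega=(I-iS_\omega)^{-1},$$
$$\varphi(\omega)=\int\gamma\,e^{i\omega\cdot h}dx=(\det K_\omega)^{1/2}\exp\big(-\tfrac12a_\omega^\top K_\omega a_\omega\big).$$
The square root is the continuous branch with $\varphi(0)=1$.

For the likelihood (1), write $p_\lambda=\gamma\,g_\lambda(h)$, where
$$g_\lambda(y)=\frac{e^{-\lambda(y-z)^\top R^{-1}(y-z)/2}}{Z}=\frac1Z\int e^{i\omega\cdot(y-z)}\,\mathcal N(\omega;0,\lambda R^{-1})\,d\omega .$$
In particular, $Z=\int e^{-i\omega\cdot z}\varphi(\omega)\,\mathcal N(\omega;0,\lambda R^{-1})\,d\omega$. Differentiation gives $\partial_\lambda g_\lambda(y)=\int G_\lambda(\omega)e^{i\omega\cdot y}d\omega$, with
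$$G_\lambda(\omega)=\frac{e^{-i\omega\cdot z}}{Z}\,\mathcal N(\omega;0,\lambda R^{-1})\Big(\frac{\omega^\top R\,\omega}{2\lambda^2}-\frac{n_z}{2\lambda}+c\Big).\tag{8}$$

**Theorem 3.** *For $0<\lambda\le1$, define*
$$A(y,\lambda)=\frac{i}{2g_\lambda(y)}\int\!\!\int_0^1G_\lambda(\omega)\frac{\varphi(\omega)}{\varphi(s\omega)}e^{is\omega\cdot y}\,K_{s\omega}S_\omega\,ds\,d\omega,$$
$$b(y,\lambda)=\frac{i}{2g_\lambda(y)}\int\!\!\int_0^1G_\lambda(\omega)\frac{\varphi(\omega)}{\varphi(s\omega)}e^{is\omega\cdot y}\,K_{s\omega}(I+K_{s\omega})a_\omega\,ds\,d\omega .$$
*These expressions are real and converge absolutely. The flow*
$$\frac{dx}{d\lambda}=A(h(x),\lambda)\,x+b(h(x),\lambda)\tag{9}$$
*is admissible and exact. For almost every initial point it has a unique solution on $[0,1]$. If $x(0)\sim\gamma$, then $x(\lambda)\sim p_\lambda$ for all $\lambda\in[0,1]$.*

Each Fourier mode of the likelihood turns the prior into a complex Gaussian, for which a linear drift of the type in [2] is exact. The proof adds the corresponding currents. For flows based on real Gaussian sums, see [25].

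### 5.1. A single frequency

Fix $\omega$, and abbreviate $\psi=\omega\cdot h$, $S=S_\omega$, $a=a_\omega$ and $K=K_{s\omega}$. Put
$$v_s(x)=\tfrac i2K\big(Sx+(I+K)a\big).$$
The logarithmic gradient of $\gamma e^{is\psi}$ is $-K^{-1}x+isa$. Using $isSK=K-I$, we find
$$\operatorname{div}v_s+v_s\cdot(-K^{-1}x+isa)=-i\psi+\kappa,\qquad \kappa=\tfrac i2\operatorname{tr}(KS)-\tfrac s2a^\top K(I+K)a .$$
Integrating this identity against $\gamma e^{is\psi}$ shows that $\kappa=\partial_s\log\varphi(s\omega)$. Hence
$$\partial_s\frac{\gamma e^{is\psi}}{\varphi(s\omega)}=-\operatorname{div}\frac{\gamma e^{is\psi}v_s}{\varphi(s\omega)} .$$
Integrate over $s\in[0,1]$ and multiply by $\varphi(\omega)$:
$$\gamma\,\big(e^{i\omega\cdot h}-\varphi(\omega)\big)=-\operatorname{div}\Big(\gamma\int_0^1\frac{\varphi(\omega)}{\varphi(s\omega)}e^{is\psi}v_s\,ds\Big).\tag{10}$$

It remains to bound the quotient. Let $\sigma_k$ be the eigenvalues of $S$, and let $\tilde a_k$ be the coordinates of $a$ in an orthonormal eigenbasis. Then
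$$|\varphi(s\omega)|=\prod_k(1+s^2\sigma_k^2)^{-1/4}\exp\Big(-\frac{s^2\tilde a_k^2}{2(1+s^2\sigma_k^2)}\Big).$$
This is positive and nonincreasing in $s$, so $|\varphi(\omega)/\varphi(s\omega)|\le1$.

Since also $\|K\|\le1$, the integrand in (10) and its $x$-gradient are bounded by $C(|\omega|+|\omega|^2)(1+|x|)^2$.

### 5.2. Solution for the homotopy

The quantities $c$ and $1/Z$ are bounded for $\lambda\in[0,1]$. Rescaling $\omega$ by $\sqrt\lambda$ in (8) gives
$$\int|G_\lambda(\omega)|\,(|\omega|+|\omega|^2)\,d\omega=O(\lambda^{-1/2}).\tag{11}$$
This proves absolute convergence and justifies differentiation under the integral sign. The substitution $\omega\mapsto-\omega$ conjugates the expressions for $A$ and $b$, so they are real.

Multiply (10) by $G_\lambda$ and integrate over $\omega$. Because $\int G_\lambda\varphi\,d\omega=\partial_\lambda\int p_\lambda\,dx=0$, the result is
$$\partial_\lambda p_\lambda=-\operatorname{div}(p_\lambda f),$$
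where $f$ is the drift in (9). The current is $\gamma$ times a $C^1$ field of polynomial growth, so the flow is admissible.

By (11), $\int_0^1\!\int|f|p_\lambda\,dx\,d\lambda$ is finite. For the same reason, on every compact set the supremum and the Lipschitz constant of $f$ are integrable in $\lambda$. Under these two conditions, a weakly continuous curve of probability measures that solves the continuity equation is transported by the characteristics, which exist on the whole interval for almost every initial point [26, Proposition 8.1.8]. This proves Theorem 3. ∎

## 6. Application

The four particle flow updates compared in [3] are the exact flow with Euler steps, its localized version, and the one-step and multistep analytic solutions. With a fixed number of steps and closed-form $h$, each is a closed-form ansatz of maps. Step sizes, ensemble averages and covariance estimates are simply coefficients, so Theorem 1 holds however they are chosen.

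The same applies to neural network maps of fixed size with ReLU or tanh activations. The flow version covers the formulas of [6] and fixed-order expansions [7], whenever they are admissible. Case (a) includes range measurements with $n\ge2$ and $z\ne0$. It also includes nonconstant linear measurements with Student noise.

Both test measurements of [3], $x^2/20$ and $x^\top x$, are scalar and quadratic, so all three theorems apply. For a scalar measurement, Theorem 3 simplifies. Choose coordinates in which
$$h(x)=\sum_k\big(\tfrac12\sigma_kx_k^2+\tilde a_kx_k\big).$$
For the model $x^\top x$, let $P$ have eigenvalues $P_k$, and let $m_k$ be the coordinates of the mean in its eigenbasis. Then $\sigma_k=2P_k$ and $\tilde a_k=2\sqrt{P_k}\,m_k$, and $z$ is replaced by $z-|m|^2$.

Substitute $\nu=s\omega$, exchange the integrals, and use $\int G_\lambda\varphi=0$ for negative $\nu$. The whole flow is then determined by one scalar function,
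$$\Gamma_\lambda(\nu)=\frac1{\varphi(\nu)}\int_\nu^\infty G_\lambda(\omega)\varphi(\omega)\,d\omega .$$
The matrix $A$ is diagonal, and
$$A_{kk}=\frac{i\sigma_k}{2g_\lambda(y)}\int\frac{\Gamma_\lambda(\nu)e^{i\nu y}}{1-i\nu\sigma_k}\,d\nu,\qquad
b_k=\frac{i\tilde a_k}{2g_\lambda(y)}\int\frac{(2-i\nu\sigma_k)\,\Gamma_\lambda(\nu)e^{i\nu y}}{(1-i\nu\sigma_k)^2}\,d\nu .$$

The commutativity on which the solution in [3] rests therefore survives, since all matrices $A(y,\lambda)$ commute. The coefficient functions are shared by all particles. Once they are tabulated, one drift evaluation costs $O(n)$ operations per particle.

This also identifies an amount of localization that suffices for exactness in these models. Each particle needs to evaluate the coefficients only at its own predicted measurement $h(x)$.

## 7. Conclusion

For Gaussian priors and noise, the affine measurements are the only analytic closed-form measurements with a closed-form update that is exact for all data. Admissible state-dependent diffusion and freely tuned coefficients do not change this. For polynomial measurements, Pfaffian special functions do not change it either. Quadratic measurements are nevertheless exactly solvable by quadrature in every state dimension.

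The nonexistence theorems concern a formula of fixed size, so they allow convergent sequences of growing formulas. They do not cover discrete updates that draw additional random numbers for each particle, or formulas with unbounded oscillation. They also do not cover a closed-form drift that leaves the log-homotopy and whose solution map has no closed form.

Two questions remain open. The first is whether Theorem 2 extends to non-polynomial measurements such as range and bearing. The second concerns the numerical integration of (9). The factor $1/g_\lambda$ can be large in the tails, and no step-size bound or simulation is given here.
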